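\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tuple}[1]{\langle #1\rangle}
\def\HT{\mathbf{HT}}

\title{A Trade-off between Size and Auxiliary Atoms for Nested Ordered Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Cabalar characterised ordered disjunction $\times$ as a derived operator of the logic of Here-and-There, where it can be nested freely with conjunction, disjunction and implication. We determine the cost of removing it from propositional formulas. A translation may use auxiliary atoms in any way, provided that, once they are hidden, it yields the original answer sets in every context that does not mention them. For formulas of size $n$ and fewer than $a\le n$ auxiliary atoms, the best translation has worst-case size $\Theta(n)\cdot 2^{\Theta(\sqrt{\log(n/a)})}$. The lower bound is unconditional. In particular, translations of linear size need a linear number of auxiliary atoms. The same trade-off holds for translations between programs with nested expressions, already for a single fact built with $\wedge$, $\vee$ and $\times$.
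\end{abstract}

\section{Introduction}

Logic Programs with Ordered Disjunction (LPODs)~\cite{BNS04} express preferences in Answer Set Programming through rule heads such as $p\times q$, read as ``$p$ if possible, and otherwise $q$''. Cabalar~\cite{Cab10} showed that their answer sets are the equilibrium models~\cite{Pea97} obtained by defining
\begin{equation}
F\times G \;:=\; F\vee(\neg F\wedge G) \label{f:def}
\end{equation}
in the logic of Here-and-There ($\HT$). This gave a translation of LPODs without auxiliary atoms, and it made $\times$ a connective that may occur anywhere in a formula. Later work has dealt with the preference relations, by translations with auxiliary predicates~\cite{LY18} or by a fourth truth value~\cite{CRT21}.

Free nesting has a cost, because \eqref{f:def} contains $F$ twice. Literal unfolding can be exponential. Under a negation $\times$ may be replaced by $\vee$ (cf.~\cite{Cab10}), which brings the size down to quadratic. Alternatively, subformulas can be named by new atoms, as in Example~3 of~\cite{Cab10} and in the labelling translations of~\cite{PSSTW02,CPV05}. The size is then linear, but so is the number of new atoms.

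We ask how small a translation can be for a given number of auxiliary atoms. Let $s(n,a)$ be the worst-case size of the best $\times$-free translation of a formula of size at most $n$, when fewer than $a$ auxiliary atoms are allowed and answer sets must be preserved in all contexts (Definition~\ref{def:tr}). We prove that there are constants $c,C>0$ such that, for all $1\le a\le n$,
\begin{equation}
c\,n\,2^{c\sqrt{\log(n/a)}}\;\le\; s(n,a)\;\le\; C\,n\,2^{2\sqrt{\log(n/a)}} . \label{f:main}
\end{equation}
So the unfolding of \eqref{f:def} can be improved to size $n^{1+o(1)}$ without new atoms. It cannot be improved to $n\log^{O(1)}n$ even with $n^{0.99}$ new atoms, nor to $O(n)$ with $o(n)$ of them.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:up} gives the translation and Section~\ref{sec:low} the lower bound. Section~\ref{sec:nested} treats programs with nested expressions and compares our results with earlier work. Section~\ref{sec:conc} concludes.

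\section{Preliminaries}\label{sec:pre}

Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to,\times$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$, and identify a finite theory with its conjunction. A formula is a binary tree, and its \emph{size} is its number of leaves. Logarithms are binary and probability spaces are finite.

We regard an $\HT$ interpretation $\tuple{H,T}$ as a \emph{valuation} in $0<h<1$, with value $1$ on $H$, value $h$ on $T\setminus H$ and value $0$ elsewhere. Conjunction is minimum and disjunction is maximum. The value of $x\to y$ is $1$ if $x\le y$ and $y$ otherwise. By \eqref{f:def}, $x\times y$ is $x$ if $x\ne0$ and $y$ otherwise. A \emph{model} gives the value $1$. The set $T$ is an \emph{answer set} if $\tuple{T,T}$ is a model and no $\tuple{H,T}$ with $H\subsetneq T$ is.

A formula is \emph{plain} if it has no $\times$. In proofs we also allow the constants $0,h,1$ as leaves. A plain formula is \emph{read-$K$} if each atom occurs at most $K$ times. A node has \emph{positive} polarity if it lies in an even number of antecedents, and \emph{negative} polarity otherwise. Two facts follow from the truth tables.
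\begin{itemize}
\item[(F1)] Whether a node has value $0$ depends only on which of its children have value $0$. It is computed classically, reading $\times$ as $\vee$.
\item[(F2)] In a plain formula, fix all leaves outside a node $p$. Each ancestor of $p$ is then a monotone function of $p$ if their polarities agree, and an antitone one otherwise.
\end{itemize}

\subsection{Translations}

We use strong equivalence~\cite{LPV01} with the auxiliary atoms hidden, as in~\cite{ETW05,ACF19}.

\begin{definition}\label{def:tr}
Let $F$ have the set of atoms $\Sigma$, and let $A$ be disjoint from $\Sigma$. A $\times$-free formula $\Phi$ over $\Sigma\cup A$ is a \emph{translation} of $F$ with \emph{auxiliary atoms} $A$ if, for every theory $\Theta$ without atoms from $A$, the answer sets of $F\wedge\Theta$ are exactly the sets $X\setminus A$ with $X$ an answer set of $\Phi\wedge\Theta$.
\end{definition}

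The auxiliary atoms need not be defined by the others, and the correspondence need not be one-to-one. The lower bound only uses the following consequence.

\begin{lemma}\label{lem:aux}
Let $\Phi$ be a translation of $F$, and let $v=\tuple{H,T}$ be a model of $F$ with $H\ne T$. There is a valuation $w$ of $A$ such that $\Phi(v,w)=1$, while $\Phi(v',w)\ne1$ for every countermodel $v'=\tuple{H',T}$ of $F$.
\end{lemma}
\begin{proof}
Every set of interpretations that is closed under $\tuple{X,Y}\mapsto\tuple{Y,Y}$ is the set of models of a theory~\cite{CF07}. Take $\Theta$ over $\Sigma$ whose models are $\tuple{T,T}$ and the countermodels $\tuple{H',T}$ of $F$. Then $T$ is an answer set of $F\wedge\Theta$, so some $T\cup Z$ with $Z\subseteq A$ is an answer set of $\Phi\wedge\Theta$. The second claim therefore holds for every $w=\tuple{Z',Z}$.

Let $\Theta'$ have $v$ as one additional model. Now $T$ is not an answer set of $F\wedge\Theta'$, so $\Phi\wedge\Theta'$ has a model $\tuple{X,T\cup Z}$ with $X\ne T\cup Z$. This model cannot satisfy $\Theta$, so it extends $v$. Its restriction to $A$ is the required $w$.\qed
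\end{proof}

\subsection{Formulas as trees}

A plain formula with $q\ge1$ atom occurrences can be \emph{shortened} to size $O(q)$, keeping its function and these occurrences. First replace the atom-free subformulas by constants. Then consider a chain of connectives that have one constant argument each. Each node of the chain computes one of $27$ unary functions of the node below the chain, and the part between two repetitions can be cut out.

A \emph{piece} is a connected set of connectives. Suppose that at most one leaf is distinguished. The \emph{holes} of a piece are the children of its nodes that lie outside it and are connectives or the distinguished leaf. We view a piece as a formula with its holes among the leaves.

\begin{lemma}\label{lem:cut}
For every integer $m\ge1$, a formula with $n$ connectives can be partitioned into $O(n/m+1)$ pieces of at most $m$ connectives, each of which is a single connective or has at most one hole.
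\end{lemma}
\begin{proof}
Going bottom-up, mark a connective when it and the unmarked connectives connected to it from below number more than $m$. This creates at most $n/(m+1)$ marks. Also mark the distinguished leaf, and close the marks under lowest common ancestors, which at most doubles their number. The pieces are the marked connectives and the components of unmarked ones. A component with two holes would contain their lowest common ancestor, which is marked.\qed
\end{proof}

We use two published results. The \emph{sensitivity} of a function of bits at a point is the number of single flips that change its value. Khrapchenko's theorem~\cite{Khr71} implies that a classical $\{\wedge,\vee,\neg\}$-formula with $S$ leaves has average sensitivity at most $\sqrt S$. McDiarmid's inequality~\cite{McD89} concerns a function of $M$ independent variables, each of which can change it by at most $\beta$. Such a function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(M\beta^2))$, and the same holds for falling below it.

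\section{Unfolding the Ordered Disjunction Operator}\label{sec:up}

We cut a formula into many pieces at once, as Bonet and Buss~\cite{BB94} do to reduce depth.

\begin{theorem}\label{th:up}
For $1\le a\le n$ we have $s(n,a)=O\big(n\,2^{2\sqrt{\log(n/a)}}\big)$.
\end{theorem}
\begin{proof}
We begin without auxiliary atoms. Fix an integer $B\ge2$. Let $F$ have $n'$ connectives, $1\le n'\le B^d$, and possibly a distinguished atom $*$ that occurs once. By induction on $d$ we build a plain formula $F'$ that contains $*$ at most once, has the value of $F$ whenever $*\ne0$, and has at most $\gamma B(2^{d+1}-1)n'$ connectives, for a constant $\gamma$.

Let $\bar G$ be $G$ with $\times$ replaced by $\vee$ and $*$ by $\top$. By (F1), $\neg G$ and $\neg\bar G$ agree when $*\neq0$. Apply Lemma~\ref{lem:cut} with $m=\lceil n'/B\rceil$ and treat the $O(B)$ pieces bottom-up. A single connective is kept, except that $G\times E$ becomes $G'\vee(\neg\bar G\wedge E')$. This covers $d=0$. A larger piece without a hole is translated by induction. A larger piece $C$ whose hole holds $G$ becomes
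\[
\big(\neg\bar G\wedge(C[\bot])'\big)\ \vee\ \big(\neg\neg\bar G\wedge C'[G']\big),
\]
where $C'$ is given by induction with the hole as distinguished atom. Each translated argument is used at most once. Each piece causes at most two recursive calls and adds $O(n')$ further connectives. The total is at most $2\gamma B(2^d-1)n'+\gamma Bn'$, as claimed. Taking $d=\log B=\lceil\sqrt{\log n}\,\rceil$ settles $a=1$.

For general $a$, perform only the bottom-up marking of Lemma~\ref{lem:cut}, with $m=\lceil n/a\rceil$. There are fewer than $a$ marks. From the bottom up, replace each marked subformula $G$ by a new atom $p$ and add $p\leftrightarrow G$. Every valuation extends uniquely to a model of these definitions. The zeros of the extension depend only on the original zeros, and it takes the value $h$ only if the original does. Hence answer sets are preserved in every context. Each part has at most $2m+1$ connectives, and we remove $\times$ from it as above.\qed
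\end{proof}

\section{The Lower Bound}\label{sec:low}

We first find a small formula, the gadget, that forces many of its inputs to be read at two different places. Nesting it gives a formula that read-$K$ formulas get wrong on most inputs from a suitable distribution. On many independent copies, their chance of success becomes so small that the $3^a$ valuations of the auxiliary atoms cannot cover all inputs. Finally we pass from occurrences to size.

\subsection{Critical leaves}

Let $\Phi$ be plain. An \emph{edge} of $\Phi$ is a pair of valuations on which $\Phi$ has the values $(1,h)$, where the second arises from the first by lowering one atom from $1$ to $h$. These are its \emph{high} and \emph{low} ends. A node \emph{switches} if it is positive with values $(1,h)$ or negative with values $(h,1)$.

The \emph{deciding end} of a switching connective is the end where it has value $h$ if it is $\wedge$, and value $1$ otherwise. Whether this is the high or the low end depends only on the connective and its polarity. The \emph{controlling value} of a child is $h$ for a conjunct or antecedent, and $1$ for a disjunct or consequent. By (F1), each node is $0$ at both ends or at neither. The truth tables then give, for a switching connective:
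\begin{itemize}
\item[(S1)] Some child switches. A child that does not switch has the same value at both ends.
\item[(S2)] A child switches iff it has its controlling value at the deciding end.
\item[(S3)] When one child has its controlling value, the connective depends only on whether the other child is $0$.
\end{itemize}

At each connective, call a child of largest size \emph{heavy} and the other \emph{light}. This choice is kept when atoms are replaced by constants. The \emph{critical path} of an edge starts at the root. It goes to the light child if that child switches, and to the heavy child otherwise. It ends at an occurrence of the lowered atom, the \emph{critical leaf}. By (S2), if two edges have the same high end or the same low end, their paths cannot part at a node for which that end is deciding.

A \emph{fragment} of $\Phi$ is a subformula in which at most one subformula has been replaced by a constant. The next lemma says that a few fragments suffice to keep two critical leaves apart.

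\begin{lemma}\label{lem:sep}
Let $\Phi$ be plain, of size at most $2^\ell$, with its atoms divided into inner and outer ones. Let the outer atoms have at most $q$ occurrences in total, where $q,\ell\ge1$. There is a set $\Delta$ of $O(q\ell)$ fragments without outer atoms that has the following property.

Let $\pi,\pi_1,\pi_2$ be pairs of inner valuations that give each member of $\Delta$ the same pair of values. Let $\sigma_1,\sigma_2$ be outer valuations such that $\sigma_i\pi$ and $\sigma_i\pi_i$ are edges for $i=1,2$. If $\sigma_1\pi$ and $\sigma_2\pi$ have different critical leaves, then so do $\sigma_1\pi_1$ and $\sigma_2\pi_2$.
\end{lemma}
\begin{proof}
Let $U$ be the least set of nodes that contains the root and the outer leaves and is closed under parents and heavy children. A path from the root takes at most $\ell$ light steps, so $U$ is a tree with $O(q\ell)$ leaves. A \emph{segment} is a maximal chain of connectives in $U$ whose light children are outside $U$. Its \emph{base} is the heavy child of its lowest node. There are $O(q\ell)$ segments. Put in $\Delta$ the inner leaves of $U$ and, for each segment, its top subformula with the base replaced by $0$, $h$ and $1$.

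A critical path either ends at a leaf of $U$ or leaves $U$ from a segment. Call that leaf or segment its \emph{terminal}. Different terminals give different critical leaves. For a fixed inner pair, equal terminals give equal critical leaves, since the light children along a segment contain no outer atoms. So $\sigma_1\pi$ and $\sigma_2\pi$ have different terminals. It remains to show that the terminal is determined by the outer valuation and the values of $\Delta$.

These data determine, at both ends, the values of the leaves and branching nodes of $U$ and of the tops of segments. Hence they determine the choice at each branching node. They also give, for each segment and each end, the map $\phi$ from the value of the base to that of the top. Suppose the path enters the segment. If it leaves $U$ there, then $\phi(h)=\phi(1)$ at one end, by (S2), (S3) and (F1). If it reaches the base, both ends have the same $\phi$ by (S1), and $\phi(h)\ne\phi(1)$ because base and top both switch.\qed
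\end{proof}

\subsection{The gadget}

Let $K\ge1$ and $L=15K$. The \emph{gadget} is $R_L$, where
\begin{equation}
R_0=z_0,\qquad R_j=\big((s_j\to h)\to(R_{j-1}\wedge u_j)\big)\times z_j . \label{f:gadget}
\end{equation}
The constant $h$ will later be replaced by an atom. The $z_j$ are \emph{markers}. The $u_j$ and $s_j$ are \emph{inputs}, and will only take the values $h$ and $1$. Then $R_j=z_j$ if $R_{j-1}=0$, and $R_j=(R_{j-1}\wedge u_j)\vee s_j$ otherwise. So everything before the first nonzero marker is ignored, and that marker sets the value. From there on, $u_j=h$ resets it to $h$ and $s_j=1$ resets it to $1$. We call these input values \emph{active}, and we call $u_j=1$, $s_j=h$ and $z_j=0$ \emph{idle}.

A \emph{setting} consists of an input $x$ and values for all other atoms, at most two of them not idle, under which the gadget takes the value of $x$. Every input has a setting: give $z_0$ the idle value of $x$ and leave the rest idle. There are $O(L^3)$ settings.

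\begin{lemma}\label{lem:gadget}
Let $\Phi$ be a read-$K$ formula for which every setting gives an edge when its input is lowered. Then at least a third of the inputs are \emph{split}, meaning that two of their settings have different critical leaves.
\end{lemma}
\begin{proof}
Otherwise more than $L/3$ indices $j$ have both $u_j$ and $s_j$ unsplit. List these inputs in order as $y_1,\dots,y_\nu$, with $u$ and $s$ alternating and $\nu>10K$. Let $\lambda_i$ be the critical leaf of $y_i$, let $c_i$ be its active value and $\bar c_i$ its idle value.

For $i<l$, set $z_0=\bar c_i$ and $y_i=\bar c_l$, with everything else idle. This valuation has value $\bar c_l$ and is an end of an edge for $y_i$ and of one for $y_l$. So the deciding end of the lowest common ancestor $\mathrm{lca}(\lambda_i,\lambda_l)$ is the end where $\Phi$ has value $c_l$. As $c_l$ alternates, $\mathrm{lca}(\lambda_i,\lambda_{i+1})$ differs from both $\mathrm{lca}(\lambda_i,\lambda_{i+2})$ and $\mathrm{lca}(\lambda_{i+1},\lambda_{i+2})$. The last two must then coincide and lie above the first. Hence the nodes $p_i=\mathrm{lca}(\lambda_{i-1},\lambda_i)$ form an ascending chain. One child $q_i$ of $p_i$ contains $\lambda_1,\dots,\lambda_{i-1}$, and the other child $r_i$ contains $\lambda_i$.

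For $m=3,7,\dots,4K+3$, the parts of $p_{m+3}$ outside $q_m$ are disjoint. Choose $m$ such that this part has no occurrence of $z_0$. Since $m$ is odd, $y_m=u_j$ and $y_{m+1}=s_j$ for some $j$. For $i\in\{m,m+1\}$ let $v_i$ have $z_0=z_j=\bar c_i$ and $y_i=c_i$, with everything else idle. Let $v_i'$ be the same with $z_0=0$. Then $v_i$ is an end of an edge for $y_i$, and has value $c_i$. Likewise $v_i'$ is an end of an edge for $y_{i+2}$, and has value $\bar c_i$.

Both critical paths pass through $p_{m+3}$. So, from $v_i$ to $v_i'$, this node changes exactly as it does from $v_i$ to the other end of the edge for $y_i$. By (F2) and the choice of $m$, the node $p_i$ also changes in the same direction in both cases. As $v_i$ is its deciding end, $p_i$ rises from $h$ if it is a conjunction, and falls from $1$ otherwise. But $r_i$ has its controlling value under $v_i$, and keeps it under $v_i'$. A conjunct $h$, a disjunct $1$ and a consequent $1$ all prevent such a change. The only possibility left is
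\[
p_i=(r_i\to q_i),\qquad q_i(v_i)\ne0,\qquad q_i(v_i')=0 .
\]

Thus $p_m$ and $p_{m+1}$ are implications with different deciding ends, and so have opposite polarities. The path from the consequent $q_{m+1}$ down to $p_m$ must therefore enter the antecedent of some $G\to E$. This node switches on the edge for $y_m$, so $E(v_m)\ne0$. The valuations $v_m$ and $v_{m+1}$ have the same zeros, and $E$ does not contain $z_0$. Hence $E$, and with it $G\to E$, is nonzero under both $v_{m+1}$ and $v_{m+1}'$. All occurrences of $z_0$ in $q_{m+1}$ lie in $G$. By (F1), $q_{m+1}$ is then $0$ under both valuations or under neither, a contradiction.\qed
\end{proof}

\subsection{Plain formulas on independent blocks}

\begin{lemma}\label{lem:inf}
Let $G$ be plain, of size at most $m$, and let the value of each leaf be a function of one of several independent random variables. Let $I_i$ be the probability that redrawing the $i$-th variable changes $G$. Then $\sum_iI_i=O(m^{3/4})$.
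\end{lemma}
\begin{proof}
Draw two copies of each variable and let a uniform bit select the original one. Given the copies, each leaf is a function of one bit, and it suffices to bound the average sensitivity. By Khrapchenko's theorem, we only need classical formulas of size $O(m^{3/2})$ for the conditions $[G\ne0]$ and $[G=1]$.

For the first, size $m$ suffices by (F1). The second commutes with $\wedge$ and $\vee$ and satisfies
\[
[(D\to E)=1]\;=\;(\neg[D=1]\vee[E=1])\wedge(\neg[D\ne0]\vee[E\ne0]),
\]
which gives the usual quadratic encoding~\cite{PTW09}. Cut $G$ into $O(\sqrt m)$ pieces with at most $\lceil\sqrt m\,\rceil$ connectives. Use these rules for single connectives and for pieces without a hole. If a piece $C$ is monotone in its one hole, then $[C[E]=1]$ equals
\[
[C[0]=1]\vee([E\ne0]\wedge[C[h]=1])\vee([E=1]\wedge[C[1]=1]).
\]
The antitone case is symmetric. Each piece adds $O(m)$ leaves and uses the condition $[E=1]$ of each of its holes once.\qed
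\end{proof}

In the next two lemmas, the atoms of a read-$K$ formula $\Phi$ are partitioned into $M$ blocks. Block $r$ gets its values from a random variable $\omega_r$, and these variables are independent. The letter $c$ denotes a small absolute constant. A \emph{move} is a random transformation of $\omega_r$ that preserves its distribution.

\begin{lemma}\label{lem:stab}
Let each block have a move that changes at most $d\ge1$ atoms. Let $I(\omega)$ be the probability that the move of a uniformly chosen block changes the value of $\Phi$. For $0<\varepsilon<1$,
\[
\Pr[I(\omega)>\varepsilon]\le(4/\varepsilon)\exp\big(-cM(\varepsilon/(dK))^{10}\big).
\]
\end{lemma}
\begin{proof}
For each block draw a point and its image under the move, and let a uniform bit select one of them as $\omega_r$. Then $\omega$ has the right distribution and is independent of the bits. Let $Z$ be the sensitivity of $\Phi$ as a function of the bits. We have $\mathbb E[Z\mid\omega]\ge MI(\omega)/2$ and $Z\le M$. So $I(\omega)>\varepsilon$ implies $\Pr[Z\ge\varepsilon M/4\mid\omega]\ge\varepsilon/4$. It suffices to bound $\Pr[Z\ge\varepsilon M/4]$ when the pairs are fixed and only the bits are random.

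Each bit now affects at most $q=dK$ leaves, and the other leaves are constant. Let $m=\lceil(\gamma q/\varepsilon)^4\rceil$ for a large constant $\gamma$. We may assume $m\le qM$, since otherwise the claim is trivial for small $c$. Shorten $\Phi$, cut it into $O(qM/m)$ pieces, and fill the holes of each piece with constants in all ways (at most nine). Let $Z'$ be the sum of the sensitivities of these formulas.

A flip that changes $\Phi$ changes some piece whose holes do not change, so $Z\le Z'$. By Lemma~\ref{lem:inf}, $\mathbb EZ'=O(qMm^{-1/4})\le\varepsilon M/8$. One bit changes $Z'$ by $O(qm)$. McDiarmid's inequality gives the bound $\exp(-\Omega(\varepsilon^2M/(qm)^2))$, as required.\qed
\end{proof}

The second lemma is the one that deals with auxiliary atoms.

\begin{lemma}[Direct product]\label{lem:prod}
Let each block have at most $d\ge1$ atoms. For each $r$, let $E_r(\omega_r,f)$ be a property of $\omega_r$ and of a function $f$ of the atoms of block $r$. Suppose that $\Pr[E_r(\omega_r,\Psi)]\le1/16$ for every fixed read-$K$ formula $\Psi$. Let $\Phi_r$ be $\Phi$ with the other blocks fixed by $\omega$. Then
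\[
\Pr[E_r(\omega_r,\Phi_r)\text{ for all }r]\le3\exp\big(-cM/(dK)^{32}\big).
\]
\end{lemma}
\begin{proof}
Let $q=dK$, $m=(\gamma q)^8$ and $p=(\gamma q)^{-7}$, for a large integer constant $\gamma$. We may assume $M\ge m$. Shorten $\Phi$ and cut it into $O(qM/m)=O(pM/\gamma)$ pieces of at most $m$ connectives. The \emph{trace} of a valuation lists the function that each piece computes from its holes. There are at most $e^{pM/8}$ traces.

Consider a piece that meets block $r$. The paths from its top to its holes and to its leaves in block $r$ form a tree. Each non-branching stretch of this tree, with the subformulas hanging from it, computes a unary function. We describe this function by three formulas, one for each constant argument. Over all such pieces we obtain $O(q)$ formulas of size at most $m+1$, the \emph{view} of $r$. They contain no atom of block $r$. Their values determine these pieces as functions of their holes and of block $r$.

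Put each block in a set $S$ independently with probability $p$, and redraw the blocks in $S$ to obtain $\omega'$. Call $r\in S$ \emph{steady} if its view has the same values under $\omega$ and $\omega'$. Redrawing the blocks one at a time and using Lemma~\ref{lem:inf}, a given $r\in S$ fails to be steady with probability $O(qpm^{3/4})=O(1/\gamma)\le1/4$. So the number of steady blocks has mean at least $3pM/4$. The random choices for one block change this number by $O(qm)$, as only blocks sharing a piece with it are affected. By McDiarmid's inequality, there are at least $pM/2$ steady blocks, except with probability $\exp(-\Omega(M/q^{32}))$.

Fix a trace $\tau$ and a valuation that has it. Obtain $\Psi_r$ from $\Phi$ by fixing the leaves outside block $r$, using $\omega'$ in the pieces that meet block $r$ and the fixed valuation elsewhere. If $\omega$ has trace $\tau$ and $r$ is steady, then $\Psi_r$ and $\Phi_r$ compute the same function. Let $Y_\tau$ count the $r\in S$ with $E_r(\omega_r,\Psi_r)$. Given $S$ and $\omega'$, the formulas $\Psi_r$ are fixed, while the $\omega_r$ with $r\in S$ are independent and have their original distributions. Hence $\mathbb E\,2^{Y_\tau}\le(1+p/16)^M$, and $\Pr[Y_\tau\ge pM/2]\le e^{-pM/4}$.

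If all the properties $E_r(\omega_r,\Phi_r)$ hold and at least $pM/2$ blocks are steady, then $Y_\tau\ge pM/2$ for the trace $\tau$ of $\omega$. A union bound over the traces completes the proof.\qed
\end{proof}

\subsection{Nesting the gadget}

From now on $k$ is a sufficiently large integer, and
\[
K=\lfloor(6/5)^k\rfloor,\quad L=15K,\quad Q=8^k,\quad W=Q^{40},\quad\eta=1/(3Q).
\]
Let $F_0$ be an atom. A \emph{row} is a disjunction of $W$ copies of $F_t$, called \emph{cells}. A \emph{grid} is a conjunction of $W$ rows. The formula $F_{t+1}$ is the gadget with every input replaced by a grid. All copies have disjoint atoms, and $F_k$ has $2^{O(k^2)}$ atoms.

We describe valuations by \emph{states}. The formula $F_0$ has one state. A state of a row or grid consists of a state for each of its $W$ members and a \emph{pointer} to one of them. A state of $F_{t+1}$ consists of a state for each grid and a setting, which points to the grid of its input.

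A state $\omega$ defines valuations $\omega^1$ and $\omega^h$, under which the formula has the values $1$ and $h$. For $F_0$ these are the values of the atom. Otherwise the member pointed to receives its valuation with the same superscript. The other cells of a row receive their valuations for $h$, and the other rows of a grid those for $1$. The markers and the other grids of a gadget follow the setting. Thus $\omega^h$ arises from $\omega^1$ by lowering one atom, the \emph{pivot}. A formula is \emph{correct} on $\omega$ if $(\omega^1,\omega^h)$ is one of its edges. Two states \emph{match} on a formula if they give it the same pair of values.

To \emph{aim} a grid at a cell is to direct the pointer of the grid to the row of that cell, and the pointer of that row to the cell. To \emph{refresh} a state of $F_{t+1}$ is to redraw its setting uniformly and to aim each of its $2L$ grids at an independent uniform cell. Refreshing $F_0$ does nothing. A refresh preserves the uniform distribution on states. In each of the two valuations it changes only markers of the top gadget and at most four atoms per grid, so at most $10L$ atoms. A state is \emph{calm} for $G$ if a refresh gives a state that matches it on $G$ with probability at least $1-\eta$.

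\begin{lemma}\label{lem:grid}
Let $G$ be a read-$K$ formula over the atoms of a grid. The following holds for all states of the grid but a fraction $e^{-Q^9}$, which we call \emph{exceptional} for $G$. Aim at a uniform cell, and fix the atoms outside it as in the aimed state. With probability at least $1-\eta$, the state of the cell is calm for the resulting formula.
\end{lemma}
\begin{proof}
Let $\varepsilon=\eta^2/3$. Given the row aimed at, the valuation for $h$ does not depend on the cell. For each row, fix the other rows at their valuations for $1$, and apply Lemma~\ref{lem:stab} to its $W$ cells with refreshing as the move.

For the valuation for $1$, apply Lemma~\ref{lem:stab} twice to the $W$ rows. The first move redraws the pointer of a row. The second does so and then refreshes the cell pointed to. If a refresh after aiming changes $G$, then one of these two moves changes it.

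We have used the lemma $W+2$ times, with $dK\le12LK\le Q$. Together the excluded events have probability at most $(W+2)(4/\varepsilon)e^{-\Omega(Q^{10})}\le e^{-Q^9}$. Outside them, refreshing the cell after a uniform aiming changes one of the two values of $G$ with probability at most $3\varepsilon=\eta^2$. Markov's inequality gives the claim.\qed
\end{proof}

\begin{proposition}\label{prop:avg}
A read-$K$ formula $\Phi$ over the atoms of $F_k$ is correct on at most a fraction $1/16$ of the states.
\end{proposition}
\begin{proof}
After shortening, $\Phi$ has size at most $2^{k^3}$. Take a uniform state. Its setting and the next two pointers select a cell $B_0$, a copy of $F_{k-1}$, with a uniform state $\omega_0$. Let $\Phi_0$ be $\Phi$ with the atoms outside $B_0$ fixed. By Lemma~\ref{lem:grid}, $\omega_0$ is calm for $\Phi_0$ except with probability $\eta+e^{-Q^9}$.

Consider a grid $X$ inside $B_0$. At the gadgets on the way down to $X$, change the settings and aim the grids in any way that puts the pivot in $X$. Take a fragment of $\Phi_0$ and fix the atoms outside $X$ as in the changed state. The resulting formula does not depend on the state of $X$. There are $2^{O(k^3+k^2L)}\le e^Q$ ways to make all these choices, including that of $X$. Call $\omega_0$ \emph{typical} if, for all of them, its state on $X$ is not exceptional for the resulting formula. This fails with probability at most $e^{Q-Q^9}$.

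It now suffices to derive a contradiction when $\omega_0$ is calm and typical and $\Phi_0$ is correct on it. For $t=0,\dots,k-1$ we find a copy $B_t$ of $F_{k-1-t}$ inside $B_0$. Let $\omega_t$ be the part of $\omega_0$ on $B_t$. We also find between $(4/3)^t$ and $2^t$ \emph{environments} $\rho$, which are valuations of the atoms of $B_0$ outside $B_t$. Each has a set $\Gamma_\rho$ of $1+O(tLKk^3)$ \emph{tests}, which are fragments of $\Phi_0$ with these atoms fixed by $\rho$. We maintain three conditions.
\begin{enumerate}
\item[(i)] The state $\omega_t$ is calm for every test.
\item[(ii)] The formula $\Phi_0$ restricted by $\rho$ belongs to $\Gamma_\rho$ and is correct on $\omega_t$.
\item[(iii)] Let $\rho_1\ne\rho_2$, and let $\xi_i$ be a state of $B_t$ that matches $\omega_t$ on $\Gamma_{\rho_i}$. Then the two edges $(\rho_i\xi_i^1,\rho_i\xi_i^h)$ of $\Phi_0$ have different critical leaves.
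\end{enumerate}
We start with the empty environment and the test $\Phi_0$. At $t=k-1$ the formula $B_t$ is an atom. By (iii) it has at least $(4/3)^{k-1}>K$ occurrences, which is the contradiction.

For the step from $t$ to $t+1$, aim the $2L$ grids of the top gadget of $B_t$ independently and uniformly. For a setting $\sigma$ with input $x$, let $\omega^\sigma$ be $\omega_t$ with these aims and this setting. Extend each $\rho$ by the values that $\omega^\sigma$ gives to the non-pivot atoms of the grids other than $x$, and restrict $\Phi_0$ accordingly. Apply Lemma~\ref{lem:sep} to this formula, with the atoms of grid $x$ as inner atoms. The outer atoms are the markers and the other pivots, so we get a set $\Delta_{\rho,x}$ of $O(LKk^3)$ fragments. Let $\Gamma_{\rho,\sigma}$ consist of $\Delta_{\rho,x}$ and of the tests in $\Gamma_\rho$ with all atoms outside grid $x$ fixed by $\omega^\sigma$. These formulas do not depend on the aim of grid $x$.

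Counted over all $\rho$ and $\sigma$, there are $O(2^kk^4K^5)\le Q$ such formulas. By (i), the probability that some $\omega^\sigma$ fails to match $\omega_t$ on some test is at most $Q\eta=1/3$. By typicality, the probability that, for some $\rho$ and $\sigma$, the cell aimed at in grid $x$ is not calm for a member of $\Gamma_{\rho,\sigma}$ is also at most $1/3$. Fix aims for which neither happens.

For each $\rho$, now fix the non-pivot atoms of all $2L$ grids and regard their pivots as the inputs of the gadget. By (ii) and the matching, every setting gives an edge, so Lemma~\ref{lem:gadget} applies. By averaging, some input $x$ is split for at least a third of the environments. Let $B_{t+1}$ be the cell aimed at in grid $x$. For each $\rho$ that splits $x$, choose two settings for $x$ with different critical leaves. For each other $\rho$, choose one setting for $x$. Every chosen pair $(\rho,\sigma)$ gives a new environment, namely $\rho$ together with the values of $\omega^\sigma$ outside $B_{t+1}$. Its tests are the members of $\Gamma_{\rho,\sigma}$, restricted by it.

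Conditions (i) and (ii) hold by the choice of aims. For (iii), take a state of $B_{t+1}$ that matches $\omega_{t+1}$ on the tests of $(\rho,\sigma)$, and insert it into $\omega^\sigma$. The result matches $\omega^\sigma$, and hence $\omega_t$, on $\Gamma_\rho$. So new environments that come from different $\rho$ are separated by the old condition (iii). The two that come from the same $\rho$ are separated by Lemma~\ref{lem:sep}, since the tests of both include $\Delta_{\rho,x}$.\qed
\end{proof}

\subsection{From occurrences to size}

A small translation may still read a few atoms very often. We therefore pad $F_k$ so that these atoms can be avoided. Let $b=32LW^2$ and $D=64k$. Define $G_t$ like $F_t$, with four changes:
\begin{itemize}
\item rows have $2W$ cells and grids have $2W$ rows;
\item the gadget has $4L$ steps, so that it has $b$ cells;
\item each of the markers $z_1,\dots,z_{4L}$ of the top gadget of $G_t$ is replaced by a disjunction of $b^t/(4L)$ new atoms;
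\item the constant $h$ is replaced everywhere by one atom $e$.
\end{itemize}
We always give $e$ the value $h$ and leave it out when counting atoms. The formula $G_D$ has $b^D$ copies of $G_0$, and $b^D$ atoms in the disjunctions of each of its $D$ levels. Its size is at most $n_k=(D+2)b^D=2^{O(k^2)}$. As with states, any cell, row or grid can be given either value $h$ or $1$ by fixing its atoms.

Suppose that some atoms are declared \emph{frequent}. A copy of $G_t$ \emph{realises} $F_i$ if we can fix some of its atoms, including all frequent ones, and identify the rest bijectively with those of $F_i$, so that it has the values $1$ on $\omega^1$ and $h$ on $\omega^h$ for every state $\omega$ of $F_i$.

\begin{lemma}\label{lem:pad}
If $G_D$ has fewer than $b^D/8$ frequent atoms, then it realises $F_k$.
\end{lemma}
\begin{proof}
The \emph{rank} of a copy of $G_t$ is the largest $i\le k$ such that it realises $F_i$, or $-1$ if there is none. A copy has at least the rank of each of its cells, since fixing the other atoms can pass the value of that cell to the top. Suppose $G_D$ has rank less than $k$. Descend $D$ times to a uniformly chosen cell. The rank drops at most $k$ times.

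At any given step, the current copy of $G_t$ has rank $-1$ with probability at most $1/8$, because the descent then ends at a frequent atom. Call the copy \emph{crowded} if more than $2L$ of the $4L$ disjunctions that replace its top markers contain only frequent atoms. These disjunctions then hold more than $b^t/2$ frequent atoms. As there are $b^{D-t}$ copies of $G_t$, this has probability at most $1/4$.

Consider a copy that is not crowded and has rank $i$, with $0\le i<k$. Call a grid \emph{good} if it has $W$ rows with $W$ cells of rank $i$ each. Suppose that $L+1$ steps have two good grids and a non-frequent marker atom. Use the marker atom of the first as $z_0$ and the other $L$ steps as a gadget. Fix all unused marker atoms to $0$, unused cells to $h$, unused rows to $1$ and unused grids to their idle values. This realises $F_{i+1}$, which is impossible.

So at least $L$ of the $8L$ grids are not good. In each of them, at least a quarter of the cells have rank below $i$. Hence the rank drops with probability at least $1/32$. The expected number of drops in the whole descent is at least $D\cdot\frac58\cdot\frac1{32}>k$, a contradiction.\qed
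\end{proof}

\begin{theorem}[main theorem]\label{th:main}
There are constants $c,C>0$ such that \eqref{f:main} holds for all $1\le a\le n$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:up}. A translation of a conjunction of $n$ distinct atoms must mention them all, so we may assume that $n/a$ is large. Let $k=\lfloor\delta\sqrt{\log(n/a)}\rfloor$ for a small constant $\delta>0$. Let $F$ be the conjunction of $M=\lfloor n/n_k\rfloor$ copies of $G_D$ that share only $e$, and let $\Phi$ be a translation of $F$ with fewer than $a$ auxiliary atoms. Declare an atom of $F$ frequent if it occurs more than $K$ times in $\Phi$.

Suppose that there are fewer than $Mb^D/16$ frequent atoms. By Lemma~\ref{lem:pad}, $M'\ge M/2$ of the copies realise $F_k$. Fix their atoms accordingly, and give the other copies the value $1$. This leaves $M'$ blocks, each with the $d=2^{O(k^2)}$ atoms of $F_k$.

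Take any states $\omega_1,\dots,\omega_{M'}$ for the blocks. The valuation formed by the $\omega_r^1$ is a model of $F$ that takes the value $h$ on some atom. Lowering any one pivot gives a countermodel with the same zeros. By Lemma~\ref{lem:aux} and (F1), there is a single valuation $w$ of the auxiliary atoms under which all these $M'$ pairs are edges of $\Phi$.

Now fix $w$ first and draw the states uniformly. The restricted formula is read-$K$. Apply Lemma~\ref{lem:prod} to the valuations $\omega_r^1$, with $E_r(\omega_r,f)$ saying that $f$ is correct on $\omega_r$. Its hypothesis is Proposition~\ref{prop:avg}. Summing over all $w$ gives
\[
1\;\le\;3^a\cdot3\exp\big(-\Omega(M/(dK)^{32})\big).
\]
So $M\le a\,2^{O(k^2)}$, and hence $n/a\le2^{O(k^2)}$. This is false when $\delta$ is small enough.

There are therefore at least $Mb^D/16$ frequent atoms. The size of $\Phi$ is at least $KMb^D/16\ge Kn/(32(D+2))=n\,2^{\Omega(k)}$.\qed
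\end{proof}

\begin{corollary}
In the worst case, translations of size $O(n)$ need $\Omega(n)$ auxiliary atoms, and translations of size $n\log^{O(1)}n$ need $n/2^{O((\log\log n)^2)}$ of them.\qed
\end{corollary}

\section{Programs with Nested Expressions}\label{sec:nested}

The gadget \eqref{f:gadget} nests implications, which logic programs do not allow. A \emph{nested expression}~\cite{LTT99} uses $\to$ only in negations. We also allow $\times$ in it. A \emph{nested program} is a conjunction of nested expressions (facts) and implications between them (rules).

\begin{theorem}\label{th:nested}
The bounds \eqref{f:main} also hold when the source and its translation are both required to be nested programs. The lower bound is attained by a single fact built from atoms with $\wedge$, $\vee$ and $\times$.
\end{theorem}
\begin{proof}
For the upper bound, apply the construction of Theorem~\ref{th:up} inside facts, heads and bodies. It produces nested expressions, and each definition is a pair of rules.

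For the lower bound, call a plain formula \emph{flat} if each implication in it contains at most one atom occurrence. For a $\times$-free nested program $\Phi$, the condition $[\Phi=1]$ is a classical formula in the conditions $[p=1]$ and $[p\ne0]$ that uses each occurrence at most twice. This follows from the encoding in Lemma~\ref{lem:inf} and from $[\neg G=1]=\neg[G\ne0]$. Push the negations inwards. Replace the literals $[p=1]$, $\neg[p=1]$, $[p\ne0]$, $\neg[p\ne0]$ by $p\vee h$, $p\to h$, $\neg\neg p\vee h$, $\neg p\vee h$, and false and true by $h$ and $1$. The result is flat and has the same models, so the conclusion of Lemma~\ref{lem:aux} holds for it. Shortening and replacing leaves by constants preserve flatness. Hence Lemma~\ref{lem:gadget}, Proposition~\ref{prop:avg} and the hypothesis of Lemma~\ref{lem:prod} are only needed for flat formulas.

Now drop the inputs $s_j$ and use the gadget $R_j=(R_{j-1}\wedge u_j)\times z_j$. We prove Lemma~\ref{lem:gadget} for it when $\Phi$ is flat. For any valuations with $\Phi(v)=1\ne\Phi(v')$, walk down from the root. At $\vee$ take a child that is $1$ under $v$, and at $\wedge$ a child that is not $1$ under $v'$, always preferring the light child. Stop at a leaf or an implication. It contains exactly one atom occurrence, the \emph{outcome}, and $v$ and $v'$ differ on that atom. For an edge, the outcome is the critical leaf.

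For $1\le j<L$, let $v_j'$ have $z_0=z_j=1$ and $u_j=h$, with everything else idle. Let $v_j$ be the same with $z_0=0$. Then $v_j'$ is the low end of an edge for $u_j$, and $v_j$ is the high end of an edge for each $u_l$ with $l>j$. The outcome of $(v_j,v_j')$ is one of the at most $K$ occurrences of $z_0$. If it is the same for $j<l$, it is also the outcome of $(v_j,v_l')$, since each step depends on only one of the two valuations. For the same reason, if $u_l$ is unsplit, then the outcome of $(v_j,v_l')$ is the critical leaf of $u_l$. Both cannot happen. So at most $K+1$ of the $15K$ inputs are unsplit.

The rest of Section~\ref{sec:low} applies with one grid per step and $b=16LW^2$. In Lemma~\ref{lem:pad} the probability $1/32$ improves to $1/16$, and the atom $e$ is not needed.\qed
\end{proof}

\subsection{Comparison}

The translation of LPODs in~\cite{Cab10} and the labelling translations of~\cite{PSSTW02,CPV05} use no new atoms and linearly many, respectively. They also produce rules without nesting. Our lower bounds allow nesting in the target, so they do not come from the familiar blow-up of distributivity. To our knowledge, no superlinear lower bound for removing $\times$ with such a target has been published.

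The cost of eliminating a connective has been studied in other logics. Pratt~\cite{Pra75} showed that it is polynomial between complete classical bases, and Khrapchenko~\cite{Khr71} gave a quadratic lower bound for parity. Berkholz, Kuske and Schwarz~\cite{BKS25} showed that it can be exponential in modal logic. Those gaps come from bi-implication. Ordered disjunction is classically just $\vee$, and its gap is smaller than every power of $n$ but larger than every power of $\log n$. The closest earlier results on a limited supply of extra variables that we know are Klauck's lower bounds for Boolean formulas with limited nondeterminism~\cite{Kla07}.

Several of our tools adapt known ideas. Critical paths are a three-valued form of the game of Karchmer and Wigderson~\cite{KW90}, combined with heavy paths~\cite{ST83}. The gadget of Theorem~\ref{th:nested} encodes a chain graph, and Golumbic, Peled and Rotics~\cite{GPR06} showed that monotone formulas for such graphs need unboundedly many reads. The views in Lemma~\ref{lem:prod} follow Nechiporuk~\cite{Nec66}, and the counting there is in the spirit of Paturi, Pudl\'ak and Zane~\cite{PPZ99}.

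\section{Conclusions}\label{sec:conc}

We have determined, up to the constant in the exponent, how the size of a translation of nested ordered disjunction depends on its number of auxiliary atoms. Almost linear size is possible without any. For linear size, naming subformulas is optimal in the number of new atoms up to a constant factor.

The results are asymptotic, and the constant in our lower bound is small. They concern deeply nested formulas and equivalence in all contexts, and do not address the selection of preferred answer sets. We leave open the exact constant in the exponent, and whether the lower bound for $\{\wedge,\vee,\times\}$-formulas survives when the translation may nest implications.

\begin{thebibliography}{99}

\bibitem{ACF19} F.~Aguado, P.~Cabalar, J.~Fandinno, D.~Pearce, G.~P\'erez, and C.~Vidal. Forgetting auxiliary atoms in forks. \emph{Artificial Intelligence}, 275, 2019.

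\bibitem{BKS25} C.~Berkholz, D.~Kuske, and C.~Schwarz. Boolean basis, formula size, and number of modal operators. \emph{Logical Methods in Computer Science}, 21(3), 2025.

\bibitem{BB94} M.~L. Bonet and S.~R. Buss. Size-depth tradeoffs for Boolean formulae. \emph{Information Processing Letters}, 49(3), 1994.

\bibitem{BNS04} G.~Brewka, I.~Niemel\"a, and T.~Syrj\"anen. Logic programs with ordered disjunction. \emph{Computational Intelligence}, 20(2), 2004.

\bibitem{Cab10} P.~Cabalar. A logical characterisation of ordered disjunction. arXiv:1011.4833, 2010.

\bibitem{CF07} P.~Cabalar and P.~Ferraris. Propositional theories are strongly equivalent to logic programs. \emph{Theory and Practice of Logic Programming}, 7(6), 2007.

\bibitem{CPV05} P.~Cabalar, D.~Pearce, and A.~Valverde. Reducing propositional theories in equilibrium logic to logic programs. In \emph{Proc. EPIA}, 2005.

\bibitem{CRT21} A.~Charalambidis, P.~Rondogiannis, and A.~Troumpoukis. A logical characterization of the preferred models of logic programs with ordered disjunction. arXiv:2108.03369, 2021.

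\bibitem{ETW05} T.~Eiter, H.~Tompits, and S.~Woltran. On solution correspondences in answer-set programming. In \emph{Proc. IJCAI}, 2005.

\bibitem{GPR06} M.~C. Golumbic, U.~N. Peled, and U.~Rotics. Chain graphs have unbounded readability. Preprint, 2006.

\bibitem{KW90} M.~Karchmer and A.~Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM Journal on Discrete Mathematics}, 3(2), 1990.

\bibitem{Khr71} V.~M. Khrapchenko. Method of determining lower bounds for the complexity of $\Pi$-schemes. \emph{Mathematical Notes}, 10, 1971.

\bibitem{Kla07} H.~Klauck. One-way communication complexity and the Ne\v{c}iporuk lower bound on formula size. \emph{SIAM Journal on Computing}, 37(2), 2007.

\bibitem{LY18} J.~Lee and Z.~Yang. Translating LPOD and CR-Prolog$_2$ into standard answer set programs. arXiv:1805.00643, 2018.

\bibitem{LPV01} V.~Lifschitz, D.~Pearce, and A.~Valverde. Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic}, 2(4), 2001.

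\bibitem{LTT99} V.~Lifschitz, L.~R. Tang, and H.~Turner. Nested expressions in logic programs. \emph{Annals of Mathematics and Artificial Intelligence}, 25, 1999.

\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{Nec66} E.~I. Nechiporuk. On a Boolean function. \emph{Soviet Mathematics Doklady}, 7, 1966.

\bibitem{PPZ99} R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. \emph{Chicago Journal of Theoretical Computer Science}, 1999.

\bibitem{Pea97} D.~Pearce. A new logical characterisation of stable models and answer sets. In \emph{Proc. NMELP'96}, LNAI 1216. Springer, 1997.

\bibitem{PSSTW02} D.~Pearce, V.~Sarsakov, T.~Schaub, H.~Tompits, and S.~Woltran. A polynomial translation of logic programs with nested expressions into disjunctive logic programs: Preliminary report. arXiv:cs/0207071, 2002.

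\bibitem{PTW09} D.~Pearce, H.~Tompits, and S.~Woltran. Characterising equilibrium logic and nested logic programs: Reductions and complexity. arXiv:0906.2228, 2009.

\bibitem{Pra75} V.~R. Pratt. The effect of basis on size of Boolean expressions. In \emph{Proc. FOCS}, 1975.

\bibitem{ST83} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3), 1983.

\end{thebibliography}
\end{document}
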